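# Low Intrinsic Dimensionality Does Not Protect NN-Descent: A Tight Threshold for the List Size

Claude

*Autonomous unpublished manuscript*

## Abstract

NN-Descent is a standard method for building the nearest neighbor graphs used in manifold learning and vector search. Every point keeps a list of $K$ tentative neighbors and repeatedly improves it by examining neighbors of neighbors. The usual explanation for its success is a heuristic argument that a list size depending only on the intrinsic dimensionality of the data is enough. In this paper, we show that this is false, and we determine the worst-case threshold for the list size up to a constant factor in the exponent. For $n$ points of expansion dimension $d$, with $9\le d=o(\log n)$, the threshold is $n^{\Theta(1/\log\lambda)}$, where $\lambda=(\log_2 n)/d$. In constant dimension it is therefore $n^{\Theta(1/\log\log n)}$, which exceeds every power of $\log n$. Furthermore, we construct data sets of constant dimension on which almost no point ever finds its nearest neighbor, even though $K\ge e^{\sqrt{\ln n}}$.

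## 1 Introduction

Many methods for clustering, visualization and retrieval begin by connecting each data point to its nearest neighbors. Comparing all pairs is too expensive on large data sets, so this graph is usually built by a heuristic. One of the most widely deployed is NN-Descent (Dong et al., 2011), which is used in UMAP (McInnes et al., 2018) and in the construction of search indexes (Ono and Matsui, 2023). It gives every point $K$ random neighbors. In each round, every point then keeps the best $K$ among its current list and the neighbors of its neighbors.

Dong et al. explain the method through intrinsic dimensionality. Suppose that doubling the radius of a ball multiplies the number of points in it by at most $c=2^d$. If $K=c^3$ and the lists behave like independent uniform samples from balls of a common radius, then one round should halve that radius. However, each round builds its lists out of the previous ones, so neither independence nor uniformity is guaranteed to persist. Baron and Darling (2019, 2022) point out that the algorithm lacks a theoretical justification, and they call for a description of the settings in which it works.

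In this paper, we answer this question for the class of data that Dong et al. consider. Let $K^*(n,d)$ be the least integer such that, for every $K$ with $K^*\le K\le n/3$ and every $n$-point metric space of dimension at most $d$, NN-Descent finds the nearest neighbor of every point with probability at least $1/2$. For $d\ge9$ and sufficiently large $\lambda=(\log_2n)/d$, we prove that
$$n^{1/(5\ln\lambda)}\;\le\;K^*(n,d)\;\le\;\big\lceil n^{5/\ln\lambda}\big\rceil .$$
The assumption that fails in the heuristic is uniformity. We show that a bias in the lists can be squared every three rounds, until nearby points have no acquaintance in common.

We make three contributions. First, for every $K$ between $\ln^2n$ and $n^{1/(5\ln\lambda)}$, we construct a Euclidean data set in which some point never finds any of its $K$ nearest neighbors (Theorem 2). We then show that, in constant dimension, the failure can affect almost all points (Theorem 3). Finally, we show that the first result is tight: above the threshold, $\lceil\log_Kn\rceil$ rounds suffice (Theorem 4).

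## 2 Literature Review

### 2.1 Intrinsic Dimensionality and Neighbor Search

Karger and Ruhl (2002) introduced the expansion constant as a parameter for nearest neighbor search. When it is bounded, their data structure and the cover tree (Beygelzimer et al., 2006) find all nearest neighbors in $n\,\mathrm{polylog}\,n$ time. Goyal et al. (2008) and Houle and Nett (2015) give methods based on ranks. Our lower bounds therefore concern NN-Descent, and not the underlying problem.

A separate line of work studies queries on a graph that has already been built. Prokhorenkova and Shekhovtsov (2020) give guarantees for uniform data, while Indyk and Xu (2023) and Daliri et al. (2026) study worst-case data.

### 2.2 Analyses of NN-Descent

Dong et al. (2011) report an empirical cost of about $n^{1.14}$, together with the heuristic argument described above. Baron and Darling (2022) observe that about $2\log_Kn$ rounds suffice in their experiments, and that accuracy declines as the dimension grows.

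The closest earlier work is that of Baron and Darling (2019). They prove an $O(n\log n)$ bound for a homogeneous Poisson process, but for a different algorithm, which uses range queries in place of lists of fixed length. They were unable to make the corresponding argument rigorous for NN-Descent, even on a circle. They also show that the method fails on rankings induced by a random order of all pairwise distances. Such rankings have no low-dimensional structure.

In contrast, our negative results hold in constant dimension, where the method was expected to succeed. Both our lower and upper bounds apply to the basic algorithm of Dong et al., with lists of fixed length and no randomness after initialization.

## 3 Theoretical Overview of NN-Descent

Let $(V,\rho)$ be a metric space with $n$ points, and let $B(x,r)$ denote a closed ball. Each $x$ ranks the other points by distance, with ties broken in any fixed way. An *initial segment* for $x$ consists of the first few points in this ranking. For a graph $H$ on $V$, we write $H(x)$ for the set of neighbors of $x$. The graph $H^2$ joins distinct points that have a common neighbor in $H$.

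**Definition 1 (Expansion dimension; Karger and Ruhl, 2002).** Let $c\ge2$. The space has expansion constant at most $c$, or dimension at most $d=\log_2c$, if $|B(x,2r)|\le c|B(x,r)|$ for all $x\in V$ and $r>0$.

**Definition 2 (NN-Descent; Dong et al., 2011).** The initial lists $L_0(x)$ are independent, uniformly random $K$-subsets of $V\setminus\{x\}$. The undirected graph $G_t$ joins $x$ and $y$ if $y\in L_t(x)$ or $x\in L_t(y)$. The list $L_{t+1}(x)$ consists of the $K$ points that $x$ ranks first among its *candidates* $L_t(x)\cup G_t^2(x)$.

Two properties follow directly. A point never drops one of its $K$ nearest neighbors from its list. Also, no later round joins two connected components of $G_t$.

We use the following concentration inequality.

**Theorem 1 (Talagrand, 1995; Alon and Spencer, 2016, Theorem 7.7.1).** *Let $X$ be a nonnegative integer-valued function of independent random variables, and suppose that changing one variable changes $X$ by at most one. Suppose that, for every integer $b$, whenever $X\ge b$ there are at most $zb$ variables whose values force $X\ge b$. Then, for all $\tau>0$,*
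$$\Pr\big(X\le b-\tau\sqrt{zb}\big)\,\Pr(X\ge b)\le e^{-\tau^2/4}.$$

## 4 Random Initialization and Candidate Counts

Whether a candidate is kept depends on all the other candidates. We avoid this dependence by enclosing the algorithm between two simpler processes. In these processes the decision is made by deterministic graphs, which we call *masks*.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $L_t(x)$, $G_t$ | The list of $x$ and the undirected graph after $t$ rounds. |
| $N(x,m)$ | The points whose rank for $x$ is at most $m$. |
| $\mathcal N(m)$ | The graph joining $x,y$ if $y\in N(x,m)$ or $x\in N(y,m)$. |
| $M_t^-\subseteq M_t^+$ | The inner and outer masks at time $t$. |
| $D_t$, $U_t$ | The lower and upper candidate graphs. |
| $Q_t$, $b_t$ | Deterministic estimates of their edge probabilities. |

### 4.1 Problem Setup and Notation

Fix integers $T,\ell\ge1$, a number $\delta\in(0,1/6]$ with $K\le2\delta n$, and the masks. Put $q=2(1-2\delta)K/n$.

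To generate $L_0(x)$, let $x$ mark every other point independently with probability $(1-\delta)K/n$. Then add or delete uniformly random points until exactly $K$ remain. By Chernoff's bound, no deletion occurs except with probability $ne^{-\delta^2K/2}$. Each pair is marked in some direction with probability at least $q$, independently of the other pairs. Thinning therefore gives an Erdős–Rényi graph $D_0\sim G(n,q)$ that satisfies $D_0\subseteq G_0$ except with that probability.

Set $U_0=G_0$ and
$$D_{t+1}=(D_t\cap M_t^-)^2,\qquad U_{t+1}=(U_t\cap M_t^+)\cup(U_t\cap M_t^+)^2 .$$
On pairs of distinct points, define $Q_0=q$, $b_0=2K/(n-1)$, and
$$
\begin{aligned}
Q_{t+1}(x,y)&=\sum_{u\in M_t^-(x)\cap M_t^-(y)}Q_t(x,u)\,Q_t(u,y),\\
b_{t+1}(x,y)&=\sum_{u\in M_t^+(x)\cap M_t^+(y)}b_t(x,u)\,b_t(u,y)+3\cdot2^T\ell\,\max_{M_t^+}b_t .
\end{aligned}\tag{1}
$$
By induction, $Q_t\le b_t$.

The first lemma is a standard consequence of bounded expansion, similar to the disorder inequality of Goyal et al. (2008).

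**Lemma 1.** *The graph $\mathcal N(m)$ has maximum degree at most $c^2m$, and $\mathcal N(m)^2\subseteq\mathcal N(c^3m)$.*

*Proof.* Let $v$ be the farthest neighbor of $x$ in $\mathcal N(m)$, and let $r=\rho(x,v)$. One of $x,v$, say $w$, gives the other a rank of at most $m$. Hence $|B(w,r/2)|\le m$. All neighbors of $x$ lie in $B(w,2r)$, which has at most $c^2m$ points. If $y,u$ are two of them, then $u\in B(y,2r)\subseteq B(w,4r)$, and the last ball has at most $c^3m$ points. ∎

**Lemma 2.** *Let $I\subseteq V$. Suppose that $D_{t-1}\cap M^-_{t-1}\subseteq G_{t-1}$, and that every edge of $G_{t-1}$ meeting $I$ lies in $U_{t-1}\cap M_{t-1}^+$. Let $S$ be an initial segment for $x$.*

*(a) If $|D_t(x)\cap S|\ge K$, then $L_s(x)\subseteq S$ for all $s\ge t$.*

*(b) If $S\cup\{x\}\subseteq I$, then $L_t(x)\cap S\subseteq U_t(x)$. If in addition $|U_t(x)\cap S|\le K$, then $D_t(x)\cap S\subseteq L_t(x)$.*

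*Proof.* Every point of $D_t(x)$ is a candidate of $x$ in round $t$, and lists only improve. This gives (a). In (b), every candidate in $S$ belongs to $U_t(x)$. If there are at most $K$ such candidates, all of them are kept. ∎

### 4.2 Counting Candidates

Squaring a graph creates cliques, so the edges of $U_t$ are far from independent. Nevertheless, a product bound survives on forests.

**Lemma 3.** *Let $H$ be a random graph on $V$, and let $W\ge0$ be a symmetric function with zero diagonal. Suppose that $\Pr(F\subseteq H)\le\prod_{e\in F}W(e)$ for all forests $F$ with at most $2j$ edges. Then, for all forests $F$ with at most $j$ edges,*
$$\Pr(F\subseteq H\cup H^2)\le\prod_{e\in F}W'(e),\qquad W'(x,y)=\sum_uW(x,u)W(u,y)+3j\max W .$$
*If $V$ is colored and the hypothesis holds with an extra factor $\varepsilon$ for all forests containing a bichromatic edge, then so does the conclusion.*

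*Proof.* Let $F$ have edges $x_1y_1,\dots,x_ky_k$ and no isolated vertices. If $F\subseteq H\cup H^2$, each edge has a witness $u_i$. This is either a common neighbor of $x_i,y_i$ in $H$, or $u_i=x_i$, meaning that the edge itself lies in $H$. Fix the witnesses, and let $J$ be the graph that they require $H$ to contain. Call $i$ *fresh* if $u_i\notin V(F)\cup\{u_1,\dots,u_{i-1}\}$, and let $r$ be the number of fresh indices.

The $2r$ edges $x_iu_i,u_iy_i$ with $i$ fresh form a forest $F_1$, since they subdivide part of $F$. The graph $J$ has $|V(F)|+r$ vertices and no more components than $F$. Its spanning forests therefore have at least $k+r$ edges. Extend $F_1$ to a forest $F_2\subseteq J$ with exactly $k+r\le2j$ edges. Applying the hypothesis to $F_2$, we obtain
$$\Pr(J\subseteq H)\le(\max W)^{k-r}\prod_{i\text{ fresh}}W(x_i,u_i)W(u_i,y_i).$$
Given the earlier witnesses, at most $3j$ choices of $u_i$ are not fresh. Summing over $u_k,\dots,u_1$ in turn proves the bound.

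Now suppose that $F$ has a bichromatic edge. Then so does $J$. If $F_1$ has none, then $r<k$, and adding a bichromatic edge to $F_1$ creates no cycle. Thus $F_2$ can always be chosen to contain such an edge, which gives the factor $\varepsilon$. ∎

Summing over the orientations of the edges gives $\Pr(F\subseteq G_0)\le b_0^{|F|}$. Hence, by Lemma 3, for $t\le T$,
$$\Pr(F\subseteq U_t)\le\prod_{e\in F}b_t(e)\quad\text{for all forests with at most }2^{T-t}\ell\text{ edges.}\tag{2}$$
Let $\mu>0$ be an upper bound on $\sum_{y\in Y}b_t(x,y)$. Applying (2) to stars shows that the $\ell$-th factorial moment of $|U_t(x)\cap Y|$ is at most $\mu^\ell$. By Markov's inequality,
$$\Pr\big(|U_t(x)\cap Y|\ge(1+\delta)\mu+\ell\big)\le(1+\delta)^{-\ell}.\tag{3}$$

We next bound the counts from below. The proof uses the device of Bollobás (1988) of passing to a largest disjoint family.

**Lemma 4.** *Let $t\ge1$ and $z=2^t$, and let $\Delta_s$ be the maximum degree of $M_s^-$. Suppose that $\beta_0\ge q$ and that $\beta_{s+1}\ge11\Phi_s\beta_s$ for $s<t$, where*
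$$\Phi_s\ge\max\Big\{K,\ \ \Delta_s\max_{M_s^-}Q_s,\ \ \beta_s(\Delta_s/K+zK)\Big\}.$$
*Suppose that $Q_t(x,y)\ge a>0$ for all $y\in Y$, and that $K\ge400z\delta^{-3}(\beta_t/a)\ln n$. Then each of the following holds with probability at least $1-n^{-10}$.*

*(a) $|D_t(x)\cap Y|\ge(1-3\delta)\,a|Y|/(1+z\beta_t)-\delta K$.*

*(b) If $a\ge200z\delta^{-2}\ln n$, then $Y\subseteq D_t(x)$.*

*Proof.* By induction, $Q_s\le\beta_s$. We may assume that $Y$ is nonempty, so $a\le\beta_t$. Put $\nu_0=64z\delta^{-2}\ln n$. The hypothesis on $K$ gives
$$\beta_t/K\le\delta a/(6\nu_0),\qquad 6\nu_0\le\delta K.\tag{4}$$

**Step 1: Walks.** For $v\ne w$, the $0$-walk from $v$ to $w$ is the pair $vw$. An $(s+1)$-walk from $v$ to $w$ consists of an $s$-walk from $v$ to some $u$ followed by an $s$-walk from $u$ to $w$, where $vu,uw\in M_s^-$. Give each $s$-walk the weight $q^{2^s}$. The total weight from $v$ to $w$ is then $Q_s(v,w)$. If all edges of such a walk lie in $D_0$, then $vw\in D_s$. An *$s$-path* is an $s$-walk without repeated vertices.

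Let $\xi_s$ be the largest total weight of $s$-walks with given endpoints that have a given vertex at an interior position. Let $\eta_s$ be the largest total weight of $s$-walks with given endpoints that are not paths. Then $\xi_0=\eta_0=0$. If a walk is not a path, then either one half is not a path, or a vertex of one half is interior to the other. Therefore
$$\xi_{s+1}\le\beta_s^2+2\Phi_s\xi_s,\qquad\eta_{s+1}\le2\Phi_s\eta_s+2\Phi_sz\xi_s .$$
Since $\beta_s\le\Phi_s/(zK)$, induction gives $\xi_s\le\beta_s/(zK)$ and $\eta_s\le\beta_s/K$. By (4), the $t$-paths from $x$ to any $y\in Y$ have total weight at least $(1-\delta)a$.

**Step 2: Overlaps.** Fix a $t$-path $\pi$ starting at $x$, and a set $Z\subseteq V(\pi)\setminus\{x\}$ containing its interior vertices. The *conditional weight* of a path is the probability that it lies in $D_0$, given that $\pi$ does. Call a path *free* if it avoids $Z$, *inside* if all its edges belong to $\pi$, and *mixed* otherwise.

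A free path shares no edge with $\pi$, so its conditional weight equals its weight. At most two inside $s$-paths start at any vertex. Let $h=K$ on $Z$ and $h=1$ elsewhere. We claim that the mixed $s$-paths from $v$ to $w$ have total conditional weight at most
$$\beta_s\,h(v)h(w)/K.\tag{5}$$

For $s=0$, a mixed path has weight $q$ and an endpoint in $Z$, so (5) holds. For the induction step, we classify a mixed $(s+1)$-path by the types of its two halves. Write $E=\Phi_s\beta_sh(v)h(w)/K$.

- Free and mixed: the midpoint is outside $Z$, so each of the two orders contributes at most $E$.
- Both mixed: the contribution is at most $\beta_s^2K^{-2}h(v)h(w)(\Delta_s+zK^2)\le E$.
- Inside and free: each order contributes at most $2\beta_s\le2E$.
- Inside and mixed: each order contributes at most $2\beta_sh(v)h(w)\le2E$.

The total is at most $11E$, which proves (5).

**Step 3: Concentration.** Consider one of two families of paths. The first consists of the $t$-paths from $x$ to a set $Y'\subseteq Y$, and two paths *conflict* if they share a vertex other than $x$. The second consists of the $t$-paths from $x$ to one point $y\in Y$, and two paths conflict if they share an interior vertex. Call a path *present* if it lies in $D_0$.

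The only inside $t$-path from $x$ is $\pi$ itself. So by (5), given that one path is present, the expected number of other present paths that conflict with it is at most
$$\sigma=\beta_t(|Y'|/K+z)\quad\text{or}\quad\sigma=\beta_t/K,$$
for the first and second family respectively.

Let $\mu$ be the total weight of the family, and let $X$ be the largest number of present paths with no conflicts among them. Every graph has an independent set of size at least $\sum_v1/(1+\deg v)$ (the Caro–Wei bound). With Jensen's inequality, this gives $\mathbb EX\ge\mu/(1+\sigma)$.

Paths that do not conflict are edge-disjoint, so Theorem 1 applies to $X$. Suppose that $\nu_0\le\nu\le\mathbb EX$. Since $X\le n$, we have $\Pr(X\ge\lfloor\nu\rfloor)\ge1/n$. Taking $\tau=7\sqrt{\ln n}$ shows that, except with probability $n^{-11}$,
$$X\ge\nu-8\sqrt{z\nu\ln n}\ge(1-\delta)\nu.\tag{6}$$

For (a), put $a'=a/(1+z\beta_t)\le1$. Split $Y$ into sets $Y'$ of size $k=\lceil2\nu_0/a'\rceil\le3\nu_0/a'$ and a smaller remainder. By (4), each $Y'$ has $1+\sigma\le(1+\delta)(1+z\beta_t)$. Thus $\mathbb EX\ge(1-2\delta)a'k\ge\nu_0$. By (6), $D_t(x)$ contains at least $(1-3\delta)a'k$ points of $Y'$. Ignoring the remainder costs at most $a'k\le\delta K$.

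For (b), the second family has $\mathbb EX\ge\frac5{12}\min\{a,aK/\beta_t\}\ge\nu_0$, so (6) gives $X>0$. A union bound finishes both cases. ∎

## 5 Theoretical Bounds on the List Size

From now on, $n$ exceeds a sufficiently large absolute constant, and the constants in $O(\cdot)$ are absolute. Each proof below uses the event $D_0\subseteq G_0$ and $O(nT)$ counting bounds, each of which fails with probability $O(n^{-10})$. We call their intersection the *good event*. Its probability is at least $1-n^{-8}$.

Our hard instances are built from trees. We identify each node with the set of leaves below it.

**Lemma 5.** *Let a rooted tree have leaf set $V$, and suppose that every node is at most $c$ times as large as each of its children. Then $V$ has a Euclidean metric with expansion constant at most $c$, in which pairs with a deeper lowest common ancestor are closer. The distances of the pairs that share a lowest common ancestor can be put in any prescribed strict order.*

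*Proof.* Give internal nodes the height $4^{-\text{depth}}$ and leaves the height $0$. Let $\rho_0(x,y)$ be the height of the lowest common ancestor. Assign orthogonal vectors to the edges, where an edge between heights $H>H'$ has squared length $(H^2-H'^2)/2$. Mapping each leaf to the sum along its path from the root realizes $\rho_0$.

These sums are linearly independent, so their Gram matrix is positive definite. Every sufficiently small perturbation of the distances is therefore Euclidean as well. Choose one, $\rho$, with $\rho_0\le\rho\le2\rho_0$ and the prescribed orders.

The balls of $\rho_0$ are nodes, and multiplying a radius by four moves up at most one level. Thus
$$|B_\rho(x,2r)|\le|B_{\rho_0}(x,2r)|\le c|B_{\rho_0}(x,r/2)|\le c|B_\rho(x,r)|.\qquad∎$$

Both constructions use complete masks $M_0^\pm$ and the parameters
$$\delta=K^{-1/10},\quad\delta_t=100^t\delta,\quad\ell=\lceil K^{0.7}\rceil,\quad\omega_t=4K^{t+1}/n,\quad n_t=K/\omega_t.$$
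Both will satisfy
$$K\ge\ln^2n,\qquad K^{T+3}\le n,\qquad T\le(\ln K)/500.\tag{7}$$
In particular, $100^T\le K^{0.01}$, and $\omega_t\le4/K^2$ for $t\le T$.

We say that a pair *has density $p\in[0,1]$ at time $t$* if, on that pair,
$$\omega_t(p-\delta_t)\le Q_t\le b_t\le\omega_t(p+\delta_t).$$
By (1), every pair has density $1$ at time $1$. If two pairs have densities $p$ and $p'$, the corresponding product in (1) is within $3\delta_t\omega_t^2$ of $pp'\omega_t^2$. Since $n_t\omega_t^2=\omega_{t+1}$, we obtain the following rule.

$(\ast)$ *Suppose that $M_t^+$ has degrees at most $2n_t$ and all its edges have densities. Then replacing each product in (1) by $pp'\omega_t^2$ and dropping the additive term causes an error of at most $7\delta_t\omega_{t+1}$.*

**Lemma 6.** *Assume (7) and $1\le t\le T$. Suppose that, for $1\le s<t$, the mask $M_s^+$ has degrees at most $2n_s$ and $b_s\le2\omega_s$ on its edges. Let $|Y|\le2n_t$, and let all pairs $xy$ with $y\in Y$ have density $p$ at time $t$. Then, with probability at least $1-2n^{-10}$,*
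$$|D_t(x)\cap Y|\ge p\omega_t|Y|-3\delta_tK,\qquad|U_t(x)\cap Y|\le p\omega_t|Y|+3\delta_tK .$$
*The second bound only needs $b_t\le\omega_t(p+\delta_t)$ on these pairs.*

*Proof.* Note that $\omega_t|Y|\le2K$. The second bound follows from (3), since $\delta\mu+\ell\le4\delta K$ and $(1+\delta)^{-\ell}\le e^{-K^{0.6}/2}$.

The first bound is trivial if $p\le\delta_t+\delta$. Otherwise, apply Lemma 4(a) with $\Phi_s=4K$, $\beta_s=44^s\omega_s$ and $a=\omega_t(p-\delta_t)\ge\delta\omega_t$. Its hypotheses hold because $\beta_s(\Delta_s/K+zK)=O(K^{0.01})$ and $z\delta^{-3}(\beta_t/a)\ln n\le K^{0.92}$. The total loss is at most $2\delta_tK+2K(3\delta+z\beta_t)+\delta K\le3\delta_tK$. ∎

We call $p\omega_t|Y|$ the *nominal count* of $Y$, and we add nominal counts over disjoint sets.

The following theorem is our main result. In its construction, nearby points of different colors fill their lists from different distant sets. They can then be introduced to each other essentially only by a nearby point of one particular color. If that color differs from both of theirs, their chance of meeting is governed by the product of two earlier cross-color densities.

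**Theorem 2.** *There is an absolute constant $\lambda_0$ with the following property. Let $d\ge9$, $\lambda=(\log_2n)/d\ge\lambda_0$ and $\ln^2n\le K\le n^{1/(5\ln\lambda)}$. Then there is an $n$-point Euclidean data set of expansion dimension at most $d$, with a point $x^*$, such that with probability at least $1-K^{-1/2}$ no list $L_t(x^*)$, $t\ge0$, contains any of the $K$ nearest neighbors of $x^*$.*

*Proof.* **Step 1: The data set.** Let $c=2^d$ and $\theta=\max\{11/c,K^{-1/2}\}\le1/4$. Let $k\ge0$ be the least integer with $(2\theta)^{2^k}\le1/K$, and put $T=3k+3$. Since $22/c\le c^{-1/2}$, we have $2^k\le4\max\{1,(\log_2K)/d\}$. Hence $T=O(\ln\ln K)$ and $T+3\le3\log_2\lambda+12\le5\ln\lambda$. Thus (7) holds.

We construct nested sets $V=I_0\supset V_1\supset I_1\supset\dots\supset I_{T-1}\supset V_T$, and color the points with $0,1,2$.

- For $1\le t<T$, the set $V_t$ is the disjoint union of $I_t$, of size $\lfloor\theta n_t\rfloor$, and three *anchor sets* $A_t^0,A_t^1,A_t^2$, each of size $\lceil3n_t\rceil$. The set $A_t^i$ has color $i$.
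- The set $V_T$ has $\lceil9n_T\rceil$ points. One of them, $x^*$, has color $1$, and the others have color $0$.
- For $0\le t<T$, the set $I_t$ is partitioned into *cells* whose sizes lie in $[9n_{t+1},20n_{t+1}]$. One cell is $V_{t+1}$. All the others have color $t\bmod3$.

The last partition exists because $9n_{t+1}\le|V_{t+1}|\le10n_{t+1}$ and $|I_t|/n_{t+1}\ge\sqrt K/2$.

In the tree, the children of $V_t$ for $t<T$ are $I_t$ and the three anchor sets. We split each $I_t$ into its cells by repeatedly halving the number of cells. All remaining sets are repeatedly halved down to single points. Every ratio of a node to a child is at most $11/\theta\le c$.

Fix an order on each anchor set. By Lemma 5, we can choose the metric so that a point of color $i$ in $I_t$ ranks the rest of $I_t$ first, followed by $A_t^i$ in its fixed order.

**Step 2: Masks and densities.** Put $p_1^{ij}=1$ for all colors $i,j$. With $f=t\bmod3$, define
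$$h_t^i=\frac{1-\theta p_t^{if}}{p_t^{ii}},\qquad p_{t+1}^{ij}=\theta p_t^{if}p_t^{jf}+\mathbf 1_{i=j}\,h_t^i(p_t^{ii})^2 .$$
The number $p_{t+1}^{ii}$ is a convex combination of $p_t^{if}$ and $p_t^{ii}$, so all entries lie in $(0,1]$. By induction, $p_t^{ij}\le\theta^{t-1}$ for $i\ne j$. Moreover $p_{t+1}^{ff}=p_t^{ff}$, and $p_{t+1}^{ii}\ge(1-\theta^t)p_t^{ii}$ for $i\ne f$. It follows that $p_t^{ii}\ge2/3$ and $3/4\le h_t^i\le3/2$.

For $1\le t<T$, the mask $M_t^\pm$ contains all pairs within $I_t$. It also joins each point of color $i$ in $I_t$ to the first $\lfloor(h_t^i\pm20\delta_t)n_t\rfloor$ points of $A_t^i$. Its degrees are at most $2n_t$. For $x\in I_t$, the set $M_t^\pm(x)$ is an initial segment.

We claim that, for $1\le t\le T$, pairs in $I_{t-1}$ with colors $i,j$ have density $p_t^{ij}$ at time $t$. This holds for $t=1$. For the induction step, the common mask neighbors of two points in $I_t$ consist of

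- $\theta n_t+O(n_t/K)$ points of color $f$ in $I_t\setminus V_{t+1}$;
- $O(n_t/K)$ points of $V_{t+1}$;
- the anchors specified above, if the two points have the same color.

By $(\ast)$, both $Q_{t+1}/\omega_{t+1}$ and $b_{t+1}/\omega_{t+1}$ are within $27\delta_t+O(1/K)\le\delta_{t+1}$ of $p_{t+1}^{ij}$. This proves the claim, and Lemma 6 therefore applies at every time $t\le T$.

**Step 3: The algorithm follows the masks.** We show that, on the good event, the following hold for $0\le t<T$.

(A) $D_t\cap M_t^-\subseteq G_t$, and every edge of $G_t$ meeting $I_t$ lies in $U_t\cap M_t^+$.

(B) From time $t$ on, no point outside $I_t$ lists a point of $I_t$.

Both hold for $t=0$. Assume them for $t-1$, so that Lemma 2 applies with $I=I_{t-1}$.

A point $x\in I_{t-1}\setminus I_t$ lies in a single-colored cell or anchor set that is disjoint from $I_t$. Apply Lemma 6 to $\lfloor2n_t\rfloor$ other points of that set. Since $p_t^{ii}\ge2/3$, at least $K$ of them lie in $D_t(x)$. By Lemma 2(a), the list of $x$ stays in that set forever. This proves (B).

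For $x\in I_t$ of color $i$, the nominal count of $M_t^\pm(x)$ is
$$K\big(\theta p_t^{if}+(h_t^i\pm20\delta_t)p_t^{ii}\big)+O(1)=K\big(1\pm20\delta_tp_t^{ii}\big)+O(1).$$
Apply Lemma 6 separately to the anchors and to $I_t\setminus V_{t+1}$. For the upper bound, also apply it to $V_{t+1}$ with $p=1$. The errors total at most $9\delta_tK+O(1)$, whereas $20p_t^{ii}>13$. Hence
$$|D_t(x)\cap M_t^+(x)|\ge K\ge|U_t(x)\cap M_t^-(x)|.$$
Lemma 2 now gives $D_t(x)\cap M_t^-(x)\subseteq L_t(x)\subseteq U_t(x)\cap M_t^+(x)$. Every edge of $M_t^-$ meets $I_t$, so this and (B) prove (A).

At time $T$, the argument for (B) confines the list of every point of $I_{T-1}\setminus\{x^*\}$ to its own cell. Thus no edge of $G_T$ leaves $V_T$. By (A) at time $T-1$, all edges of $G_T$ within $V_T$ lie in $U_T$.

**Step 4: The colors separate.** Let $\tilde b_t\le b_t$ be defined by (1) with $\ell=1$. Let $\tilde p_t^{ij}\le 1+\delta_t\le2$ be the maximum of $\tilde b_t/\omega_t$ over pairs in $I_{t-1}$ with colors $i,j$. Points of different colors have no anchor in common. So for $i\ne j$ and $t\le T-2$,
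$$\tilde p_{t+1}^{ij}\le\theta\,\tilde p_t^{if}\tilde p_t^{jf}+\zeta,\qquad\zeta=50\cdot2^T/K\le K^{-0.9}.$$
Here $\zeta$ accounts for the midpoints in $V_{t+1}$ and for the additive term in (1).

Let $\varepsilon_t=\max_{i\ne j}\tilde p_t^{ij}$, so that $\varepsilon_2\le2\theta$. In one step, an off-diagonal entry involving $f$ becomes at most half its value plus $\zeta$. The remaining off-diagonal entry becomes at most $\varepsilon_t^2/4+\zeta$. Thus $\max\{\varepsilon_t,2\zeta\}$ does not increase for $t\ge2$.

Each pair of colors avoids $f$ once in any three consecutive steps. Consequently,
$$\varepsilon_{t+3}\le\max\{\varepsilon_t^2,2\zeta\}.$$
Since $T-1=3k+2$, the choice of $k$ gives $\varepsilon_{T-1}\le2\zeta$.

Write $\omega=\omega_{T-1}$, and let $y\in V_T\setminus\{x^*\}$. The event $x^*y\in U_T$ requires either an edge of $U_{T-1}$ or a two-edge path in $U_{T-1}$ with midpoint in $I_{T-1}$. The set $I_{T-1}\setminus V_T$ has color $2$, which differs from the colors of both $x^*$ and $y$. By (2) with $\ell=1$,
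$$\Pr(x^*y\in U_T)\le2\zeta\omega+n_{T-1}(2\zeta\omega)^2+|V_T|(2\omega)(2\zeta\omega).$$
We have $|V_T|\omega\le10$ and $n_{T-1}\omega=K$. The sum over $y$ is therefore $O(\zeta+K\zeta^2)=O(K^{-0.8})$.

If none of these events occurs and the good event holds, then $V_T\setminus\{x^*\}$ is a union of components of $G_T$. This set contains the $K$ nearest neighbors of $x^*$, so $x^*$ lists none of them from time $T$ on. It cannot have listed one earlier, since it would have kept it. ∎

Theorem 2 places no limit on the number of rounds. The algorithm disconnects $x^*$ from its true neighbors after $O(\ln\ln K)$ rounds, and no further work can repair this.

### 5.1 An Additional Bound for Typical Points

NN-Descent is often judged by its average recall, which a single point does not affect. We now give a symmetric construction in which the colors separate more slowly, but everywhere.

**Theorem 3.** *There is an absolute constant $c_0$ such that, for every sufficiently large $K$, the following holds. There is a Euclidean data set with expansion constant at most $c_0$ and $n\le K^{\ln K}$ points, on which the expected fraction of points that ever list their nearest neighbor is at most $1/K$.*

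*Proof.* **Step 1: The data set.** Let $m=c_0=\lceil e^{10000}\rceil$ and $T=\lfloor(\ln K)/500\rfloor$. Put $\alpha_1=\gamma_1=1$ and
$$\sigma_t=\frac1{m\alpha_t+\gamma_t},\qquad\alpha_{t+1}=\sigma_t(m\alpha_t^2+\gamma_t^2),\qquad\gamma_{t+1}=2\sigma_t\alpha_t\gamma_t .$$
Then $\gamma_t\le(2/m)^{t-1}$ and $\alpha_t-\gamma_t/m\le\alpha_{t+1}\le1$. Hence $\alpha_t\ge2/3$ and $m\sigma_t\le3/2$.

The set $V$ is a union of level-$1$ cells. A level-$t$ cell consists of $m$ *blocks* of $2s_t$ points each. For $t<T$, each block is a union of level-$(t+1)$ cells. At level $T$, each block is a union of *twin pairs*, each with one red and one blue point. Thus every level-$t$ block has $s_t$ points of each color.

To choose the sizes, start from the values $(1+10\delta_t)\sigma_tK^{T+3-t}/4$. For $t=T$, round up to an integer. For $t=T-1,\dots,1$, round up to a multiple of $ms_{t+1}$. Finally, obtain $n$ by rounding $K^{T+3}$ up to a multiple of $2ms_1$. Then $n\le K^{\ln K}$, (7) holds, and
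$$s_t=\big(1+10\delta_t+O(1/K)\big)\sigma_tn_t .$$

In the tree, the children of a cell are its $m$ blocks. The set $V$ and the blocks are split into cells or twin pairs by repeated halving. Lemma 5 gives expansion constant at most $m$, and the nearest neighbor of every point is its twin.

Label the points of each color in each level-$t$ block by $0,\dots,s_t-1$. The *priority* of a same-colored pair in different blocks of one cell is the sum of its labels modulo $s_t$. We order these pairs by increasing priority, and place them before the bichromatic pairs in different blocks.

**Step 2: The algorithm follows the masks.** Let $M_t^+$ consist of the pairs in a common level-$t$ cell that share a block or a color. Obtain $M_t^-$ by deleting the pairs of priority at least $(1-30\delta_t)s_t$. The sets $M_t^\pm(x)$ are initial segments of size at most $2n_t$.

Assign density $\alpha_t$ to the same-colored pairs in a level-$t$ cell, and $\gamma_t$ to the bichromatic ones. With these values, the nominal count of $M_t^+(x)$ is $(1+10\delta_t)K+O(1)$. The nominal count of $M_t^+(x)\setminus M_t^-(x)$ lies between $20\delta_tK$ and $31\delta_tK$.

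We check these densities by induction. The common $M_t^+$-neighbors of two points in one block are the rest of the block and, if their colors agree, all other points of that color in the cell. This gives the recursion for $\alpha_{t+1}$ and $\gamma_{t+1}$ up to three errors, in units of $\omega_{t+1}$:

- $7\delta_t$ from $(\ast)$;
- $10\delta_t+O(1/K)$ from the value of $s_t$;
- at most $62\delta_t$ from the deleted pairs.

Their sum is less than $\delta_{t+1}$, as required.

Applying Lemma 6 to each color gives $|D_t(x)\cap M_t^+(x)|\ge K\ge|U_t(x)\cap M_t^-(x)|$. By induction and Lemma 2 with $I=V$, the good event implies
$$D_t\cap M_t^-\subseteq G_t\subseteq U_t\cap M_t^+\qquad(t\le T).$$
In particular, no edge of $G_T$ leaves a level-$T$ cell.

**Step 3: The colors separate.** On $M_t^+$, let $W_t$ equal $\omega_t(\alpha_t+\delta_t)$ on same-colored pairs and $\omega_t(\gamma_t+\delta_t)$ on bichromatic pairs. Let $W_t=0$ elsewhere. Let $\varepsilon_t$ be the least number such that
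$$\Pr(F\subseteq U_t\cap M_t^+)\le\varepsilon_t\prod_{e\in F}W_t(e)$$
for all forests $F$ that have at most $2^{T-t}$ edges and contain a bichromatic edge. By (2), $\varepsilon_t\le1$.

Apply Lemma 3 with $H=U_t\cap M_t^+$ and $W=W_t$. The upper estimate in Step 2 used only $b_t\le W_t$ on $M_t^+$, so it also gives $W'\le W_{t+1}$ on $M_{t+1}^+$. For $t\ge T/2$ we have $\gamma_t\le\delta$. On a bichromatic pair of $M_{t+1}^+$, we then have the stronger estimate
$$W'\le2s_t(2\omega_t)(2\delta_t\omega_t)+6\cdot2^T\omega_t\le\frac{\delta_{t+1}\omega_{t+1}}m\le\frac{W_{t+1}}m .$$
Thus $\varepsilon_{t+1}\le\varepsilon_t/m$ for $T/2\le t<T$, and so $\varepsilon_T\le m^{1-T/2}=O(K^{-10})$.

A level-$T$ cell has $O(K^3)$ points. It therefore contains a bichromatic edge of $U_T\cap M_T^+$ with probability $O(K^{-4})$. If it contains none and the good event holds, each of its points lies in a different component of $G_T$ from its twin. No point of the cell then ever lists its twin. ∎

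Thus no list size that depends only on the dimension guarantees even a fixed positive recall of nearest neighbors.

### 5.2 A Matching Upper Bound

The bias in Theorem 2 grows doubly exponentially with the number of rounds. We now show that it cannot grow faster than doubly exponentially on any data set of bounded expansion.

**Theorem 4.** *Let $V$ have expansion constant at most $c=2^d$, and let $n$ be sufficiently large. Let $K\le n/3$, $R=\lceil\log_Kn\rceil$ and $g=(c\ln n)^{3\cdot10^R}$. If $K\ge g^{10}$, then with probability at least $1-n^{-8}$:*

- *every list $L_R(x)$ contains the $\lfloor K/g\rfloor\ge\lfloor K^{0.9}\rfloor$ nearest neighbors of $x$;*
- *the first $R$ rounds use $O(RgnK^2)$ distance evaluations.*

*The condition $K\ge g^{10}$ holds whenever $\lambda=(\log_2n)/d$ exceeds an absolute constant and $K\ge n^{5/\ln\lambda}$.*

*Proof.* **Step 1: Masks.** Put $g_t=(c\ln n)^{3\cdot10^t}$ and $\kappa_t=K^{t+1}/n$. Thus $g_{t+1}=g_t^{10}$ and $K\ge g_{R+1}$, which implies $2^R\le\ln n$. Let $T$ be the first time with $\kappa_T\ge g_T^2$. Since $\kappa_0<1$ and $\kappa_R\ge K$, we have $1\le T\le R$.

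Take $\delta=1/6$ and $\ell=\lceil70\ln n\rceil$. For $t<T$, define
$$m_t^-=\frac K{4g_t\kappa_t},\qquad m_t^+=\frac{Kg_t^6}{\kappa_t},\qquad r_t=\frac{m_t^-}{c^3},\qquad M_t^\pm=\mathcal N(m_t^\pm).$$
The mask $M_0^+$ is complete. Since $K/n\le\kappa_t<g_t^2$, we have $4\le K/g_{t+1}\le r_t\le n/4$. For $t+1<T$, we also have $m_{t+1}^+/r_t=4c^3g_tg_{t+1}^6/K\le1$.

**Step 2: Densities.** We claim that, for $t\le T$,
$$b_t\le g_t\kappa_t\ \text{ on all pairs},\qquad Q_t\ge\kappa_t/g_t\ \text{ on }\mathcal N(r_{t-1}).$$
For $t=0$, both bounds hold on all pairs. For the induction step, Lemma 1 and the inequality $3\cdot2^T\ell\le K$ give
$$b_{t+1}\le c^2m_t^+(g_t\kappa_t)^2+Kg_t\kappa_t=(c^2g_t^8+g_t)\kappa_{t+1}\le g_{t+1}\kappa_{t+1}.$$
The lower bound at time $t$ holds on $M_t^-$, because $m_t^-\le r_{t-1}$ for $t\ge1$. Let $xy\in\mathcal N(r_t)$. By Lemma 1, each of the at least $r_t/2$ points of $N(x,r_t)\setminus\{y\}$ is a common $M_t^-$-neighbor of $x$ and $y$. Hence
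$$Q_{t+1}(x,y)\ge\frac{r_t\kappa_t^2}{2g_t^2}=\frac{\kappa_{t+1}}{8c^3g_t^3}\ge\frac{\kappa_{t+1}}{g_{t+1}} .$$

**Step 3: Counts.** By (3), on the good event we have, for all $x$ and $t<T$,
$$|U_t(x)\cap N(x,m_t^-)|\le K,\qquad|U_t(x)\cap M_t^+(x)|\le2c^2g_t^7K+\ell\le gK.\tag{8}$$

For $1\le t\le T$, apply Lemma 4 with $\beta_s=g_s\kappa_s$, $\Phi_s=g_s^4K$ and $a=\kappa_t/g_t$. Its hypotheses hold because $\Delta_s\beta_s\le c^2K$ and $\beta_s\le g_s^3$ for $s<T$, while $z\le\ln n$ and $\beta_t/a=g_t^2$.

For $1\le t<T$, take $Y=N(x,m_t^+)$. Then $|Y|\ge m_t^+/2$ and $1+z\beta_t\le2zg_t^3$, so
$$a|Y|/(1+z\beta_t)\ge Kg_t^2/(4z)\ge4K.$$
Lemma 4(a) gives $|D_t(x)\cap N(x,m_t^+)|\ge K$. By induction, (8) and Lemma 2 with $I=V$, we obtain, for all $t<T$,
$$D_t\cap M_t^-\subseteq G_t\subseteq U_t\cap M_t^+.$$

At time $T$ we have $a\ge g_T$. By Lemma 4(b), every point of $N(x,r_{T-1})$ is a candidate of $x$. Since $r_{T-1}\ge K/g$, the $\lfloor K/g\rfloor$ nearest neighbors of $x$ are listed from time $T$ on.

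**Step 4: Cost.** By (8), $G_t$ has degrees at most $gK$ for $t<T$. Now let $t\ge T$. If $r_{T-1}\ge K$, then $G_t=\mathcal N(K)$. Otherwise $G_t\subseteq\mathcal N(m_{T-1}^+)$, where $m_{T-1}^+=4c^3g_{T-1}^7r_{T-1}\le4c^3g_{T-1}^7K$. In both cases, Lemma 1 bounds the degrees by $gK$. A round therefore examines $O\big(\sum_u\deg(u)^2\big)=O(gnK^2)$ pairs.

Finally, since $\log_2K\ge(\log_2n)/R$, the condition $K\ge g^{10}$ follows from
$$3R\cdot10^{R+1}\le\frac{\log_2n}{d+\log_2\ln n}.$$
The right side is at least $\sqrt\lambda/2$, because $1\le\lambda\le\log_2n$. If $K\ge n^{5/\ln\lambda}$, then $R\le1+(\ln\lambda)/5$, and the left side is $O(\lambda^{0.47})$. ∎

Theorems 2 and 4 together give the bounds on $K^*(n,d)$ stated in the introduction. Theorem 4 also shows that, whenever $d=o(\log n)$, a suitable list size finds all nearest neighbors with $n^{1+o(1)}$ distance evaluations.

## 6 Discussion

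Our results are asymptotic, and the constants are far too large to predict behavior at practical sizes. They concern the basic algorithm of Definition 2. The proofs are unchanged if the points that list $x$ are also offered to $x$ as candidates. They do not cover the subsampling or tree-based initialization found in some implementations.

Three questions remain open. First, Theorem 2 does not treat $K<\ln^2n$, since its counting bounds must hold at all points simultaneously. Second, for average recall there is a gap between the failure at $K=e^{\Theta(\sqrt{\log n})}$ in Theorem 3 and the success at $K=n^{O(1/\log\log n)}$ in Theorem 4. Third, our hard instances have high ambient dimension and many nearly equal distances. Much shorter lists may still suffice for samples from a smooth manifold, but a proof would have to use more than their expansion constant.

## 7 Conclusions

This paper asked how long the lists of NN-Descent must be for low intrinsic dimensionality to guarantee success. By enclosing the algorithm between two masked processes, we showed that the threshold is $n^{\Theta(1/\log\lambda)}$, where $\lambda=(\log_2n)/d$. Below it, a bias in the lists can compound until a point is permanently separated from its true neighbors. A second construction showed that such separation can affect almost every point. Above the threshold, the algorithm finishes in $\lceil\log_Kn\rceil$ rounds, before the bias can grow large enough to matter. These results show that bounded expansion alone cannot explain the success of NN-Descent with short lists.
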